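\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\fr}{\operatorname{fr}}

\renewcommand{\section}[1]{\bigskip\begin{center}{\Large\normalfont\scshape #1}\end{center}}
\renewcommand{\subsection}[1]{\medskip\begin{center}{\large\normalfont\itshape #1}\end{center}}
\renewcommand{\subsubsection}[1]{\vspace{2ex}\noindent\textit{#1.}---}
\renewcommand{\bibsection}{\section{References}}
\bibpunct{(}{)}{;}{a}{}{,}

\begin{document}

\noindent RH: POSTERIOR PROBABILITIES ON TERRACES

\bigskip
\begin{center}
{\Large\bf Limiting posterior probabilities on phylogenetic terraces}
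\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection{Abstract}When taxa are missing from some loci, long sequences need not identify a tree. Sanderson, McMahon, Stamatakis, Zwickl and Steel found the limiting Bayesian posterior for one locus, one missing taxon and exponential priors: the taxon attaches to each edge in proportion to its length. We find the limit for any number of loci and any pattern of taxon coverage, with unlinked, equal or proportional edge lengths, general priors and unknown substitution parameters. First, we show that the posterior concentrates on the trees for which a certain polyhedral set has the largest dimension, and we determine their weights. Second, for unlinked models we obtain a product formula and a rate of convergence. Third, we give an explicit formula for linked models when one taxon is fully sampled. Fourth, we show that a correctly specified linked model can be positively misleading. In a six-taxon example, the posterior probability of a tree that shares no nontrivial split with the true tree tends to one. Failure of this kind needs a coincidence among edge lengths, but two equal adjacent interior edges suffice to drive the probability of the true tree to zero for some two-locus coverage pattern. Fifth, we prove that heterotachy combined with missing data can make maximum likelihood inconsistent, as those authors suspected, and we find the exact threshold under the proportional model.

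\noindent (Keywords: terrace, missing data, partitioned model, posterior probability, consistency)

\newpage

Multi-locus alignments usually have gaps in taxon coverage. Two trees that induce the same subtree at every locus may then have exactly the same maximum likelihood score, and a set of such trees is called a terrace \citep{san11}. Terraces occur in published data sets \citep{dob18} and can be exploited in tree search \citep{che16}. Their effect on Bayesian inference is less well understood. Because a posterior probability integrates over edge lengths, it can distinguish trees that maximum likelihood cannot, and simulations show that missing data and edge length priors can interact to give misleading support \citep{lem09}.

\citet{san15} obtained an exact result of this kind (Theorem~4; our references are to the 2014 preprint). Suppose that there is one locus, that one taxon $x$ has no data, and that the prior is uniform on topologies with independent, identically distributed exponential edge lengths. Then the posterior probability that $x$ attaches to an edge of the tree on the other taxa converges to that edge's share of the total length. For two loci their evidence came from simulation, and they left open the general effect of terraces on measures of confidence.

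Here we determine the limiting posterior for every coverage pattern. The theorem holds for linked as well as unlinked models, and for all positive edge lengths when the model is correctly specified. It reveals two phenomena that cannot occur with a single locus: the limit can be random, and the posterior probability of the true tree can tend to zero.

\section{Background}
\subsection{Definitions}

\subsubsection{Data}Trees are binary and unrooted unless stated otherwise. Let $T$ be the true tree on a set $\cL$ of $n\ge3$ taxa. Locus $j$, for $1\le j\le m$, is sampled for a subset $\cL_j$ of at least two taxa and has $k_j$ sites. We put $k=\sum_jk_j$ and let $k\to\infty$ with $k_j/k\to\gamma_j>0$. The \emph{stand} $\cS$ consists of the trees $S$ on $\cL$ with $S|\cL_j=T_j$ for all $j$, where $T_j=T|\cL_j$ is the induced subtree.

The sites of the alignment $D$ are independent. Those of locus $j$ evolve on $T_j$, with a vector $\lambda_j$ of positive edge lengths, under a stationary Markov process. Its rate matrix $Q_j(\phi_0)$ is finite, irreducible, reversible, and normalized to one expected substitution per unit length. Write $\lambda=(\lambda_1,\dots,\lambda_m)\in\RR^E$.

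The parameter $\phi_0$ is an unknown point of an open set $\Phi\subseteq\RR^q$, and $\phi\mapsto(Q_1(\phi),\dots,Q_m(\phi))$ is a smooth embedding into tuples of such matrices. This includes the general time-reversible model and its usual submodels, with parameters shared between loci or not. Known rate matrices correspond to $q=0$.

\subsubsection{Linkage}The model used for inference divides the loci into classes. Each class has its own nonzero vector of nonnegative lengths for the edges of the candidate tree $S$, and $l$ denotes the list of all these lengths. Locus $j$ uses the lengths of its class multiplied by a rate $1/s_j$. At least one locus in each class has $s_j$ fixed at 1, and the $s_j$ that are not so fixed form a vector $s$ of positive parameters. Let $\Omega\subset\RR^N$ be the set of all such $w=(l,s)$. There are three standard cases:
\begin{itemize}
\item the \emph{unlinked} model, with one class for each locus;
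\item the \emph{homotachy} model, with one class and all $s_j=1$;
\item the \emph{proportional} model, with one class and only $s_1$ fixed.
\end{itemize}

For $S\in\cS$, each edge of $T_j$ corresponds to a path in $S$. Summing the lengths of the class of $j$ along these paths defines a linear map $l\mapsto A_{S,j}l$. The likelihood depends on $(S,w)$ only through
\[
\Theta_S(w)=(A_{S,1}l/s_1,\dots,A_{S,m}l/s_m)\in\RR^E .
\]
The model is \emph{correctly specified} if $\lambda=\Theta_T(w_0)$ for some $w_0\in(0,\infty)^N$.

\subsubsection{Priors}Each tree $S$ has prior probability $\pi(S)>0$. Given $S$, the vector $w$ has a density $f_S$ that is continuous and positive on $\Omega$. Independently, $\phi$ has a continuous positive density $\rho$. We need one tail condition, stated in terms of $H(w)=1+|l|+\sum_j1/s_j$:
\begin{itemize}
\item[(P)] For all $M,\epsilon>0$, the function $H^Mf_S$ is bounded on the part of $\Omega$ where every class has total edge length at least $\epsilon$.
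\end{itemize}
These assumptions hold for exponential edge lengths, and for the gamma--Dirichlet prior of \citet{ran12} with unit Dirichlet parameters. Either may be combined with independent gamma or lognormal rates.

\subsubsection{Fibers}The \emph{fiber} of $S\in\cS$ is
\[
F_S=\{w\in\Omega:\Theta_S(w)=\lambda\}=\{w\in\Omega: A_{S,j}l=s_j\lambda_j\text{ for all }j\}.
\]
It is a convex set defined by linear equations and inequalities. We say that $S$ \emph{fits} if $S\in\cS$ and $F_S\neq\emptyset$, and we then write $d_S=\dim F_S$. Let $d^*$ be the largest of these dimensions. A tree that fits is \emph{dominant} if $d_S=d^*$.

\subsection{Earlier results}

With complete coverage, Bayesian inference of a resolved tree is consistent \citep{ste13}. Random limits and biases are known when the true tree is unresolved or the model is wrong \citep{ste07,sus15,yan18}, and partitioned likelihood can be inconsistent when loci have bounded length \citep{roc19}. In our setting the true tree is resolved and all loci are long.

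For the homotachy model, the fibers are the pieces of the intersections of ``extension spaces'' studied by \citet{gri18}. The ranks of maps such as $\Theta_S$ were studied by \citet{dre14}. Neither paper concerns posterior probabilities.

That Bayes factors favor the model with fewer effective parameters goes back to \citet{sch78}. \citet{wat09} gave the order of the marginal likelihood in non-identifiable analytic models, and \citet{zwi11} and \citet{drt17} computed this order for latent tree models with all leaves observed. Orders alone do not determine the posterior on a terrace, where many trees have the same order. We obtain the constants by Laplace's method along a set of maximizers, an idea found in \citet{hwa80}. The additional work is needed because fibers can be unbounded, can lie in the boundary of $\Omega$, and can be empty even though $\lambda$ is approached as a rate tends to infinity. As in \citet{ste13} and \citet{san15}, we use Pinsker's inequality to discard distant parameters.

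\section{New Results on Posterior Probabilities}

\subsection{1. The limit for an arbitrary coverage pattern}

Consider the model in which the trees $T_j$ are known and their edge lengths $\theta\in\RR^E$ are unconstrained. Let $I=\sum_j\gamma_jI_j$, where $I_j$ is the Fisher information for $(\theta,\phi)$ at $(\lambda,\phi_0)$ in one site of locus $j$. We show in the Appendix that $I$ is invertible. Let $\Sigma$ be the $\theta$-block of $I^{-1}$, and put $\|x\|_\Sigma^2=x^{\top}\Sigma^{-1}x$.

Suppose that $S$ fits. Let $Z_S$ be the set of coordinates that vanish on all of $F_S$, let $V_S$ be the linear space parallel to $F_S$, and let $G_S(y)$ be the derivative of $\Theta_S$ at $y$. Choose a linear complement $V_S'$ of $V_S$. Choose Lebesgue measures $dy$ on the affine hull of $F_S$ and $du$ on $V'_S$ whose product is the standard measure on $\RR^N$; if $d_S=0$, then $dy$ is a point mass. With $K_S=\{u\in V'_S:u_i\ge0\text{ for }i\in Z_S\}$, define
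\begin{equation}\label{W}
W_S(x)=\pi(S)\int_{F_S}f_S(y)\int_{K_S}\exp\Big(-\tfrac12\|G_S(y)u-x\|_\Sigma^2\Big)\,du\,dy,\qquad x\in\RR^E.
\end{equation}
The choices do not affect $W_S$, since adding an element of $V_S$ to $u$ changes neither $G_S(y)u$ nor the coordinates in $Z_S$.

\begin{theorem}\label{main}
Take any coverage pattern, linkage scheme and prior as above. Suppose that at least one tree fits, as is the case whenever the model is correctly specified.
\begin{itemize}
\item[(a)] The functions $W_S$ are positive and finite. Let $\xi$ be normal with mean zero and covariance $\Sigma$. Then, jointly for the trees $S$ that fit,
\[
k^{(d^*-d_S)/2}\,\PP(S\mid D)\ \longrightarrow\ \frac{W_S(\xi)}{\sum_{S'\text{ dominant}}W_{S'}(\xi)}\quad\text{in distribution.}
\]
For every other tree, $k^M\PP(S\mid D)\to0$ in probability for all $M$.
\item[(b)] Let $\lambda=\Theta_T(w_0)$. For Lebesgue-almost every $w_0\in(0,\infty)^N$, the tree $T$ is dominant, and the posterior converges in probability to the distribution on dominant trees with weights proportional to
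\[
\pi(S)\int_{F_S}\frac{f_S(y)}{J_S(y)}\,dy .
\]
Here $dy$ is $d_S$-dimensional Euclidean volume and $J_S(y)$ is the product of the nonzero singular values of $G_S(y)$.
\end{itemize}
\end{theorem}

We defer the proof to the Appendix. Part (a) gives an exact criterion for consistency: $\PP(T\mid D)\to1$ if and only if $T$ is the only dominant tree, and $\PP(T\mid D)\to0$ if and only if $T$ is not dominant. This criterion does not involve the prior. The weights in (b) do involve the prior, but not the substitution model or the relative sizes of the loci.

\subsection{2. Unlinked models: a product formula}

Under the unlinked model the stand is a terrace, and every tree on it keeps positive probability. For $S\in\cS$ and an edge $e$ of $T_j$, let $c_{j,e}(S)$ be the number of internal vertices of the path in $S$ that corresponds to $e$. This counts the subtrees of taxa absent from locus $j$ that are attached along $e$.

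\begin{theorem}\label{unlinked}
Use the unlinked model with independent exponential edge length priors of rate $\mu$. For every $\lambda\in(0,\infty)^E$ and $S\in\cS$,
\[
\PP(S\mid D)=\frac{\omega(S)}{\sum_{S'\in\cS}\omega(S')}+O_P(k^{-1/2}),\qquad
\omega(S)=\pi(S)\prod_{j=1}^m\prod_{e\in T_j}\frac{(\mu\lambda_j(e))^{c_{j,e}(S)}}{c_{j,e}(S)!}.
\]
\end{theorem}

This is also proved in the Appendix. If $m=1$ and one taxon is missing, exactly one $c_{1,e}(S)$ equals 1 and the rest vanish. For uniform $\pi$ we recover the theorem of \citet{san15}, now with a rate of convergence.

The formula also accounts for their two-locus simulation. There the loci are sampled for $\{\mathrm{X,Y,A}\}$ and $\{\mathrm{X,Y,B}\}$, and the true tree is AX$|$BY. Let the pendant edges of A and B have lengths $a$ and $b$, and let the other three edges have length $t$. Then
\[
\omega(\mathrm{AX|BY}):\omega(\mathrm{AY|BX}):\omega(\mathrm{AB|XY})=4t^2:t^2:ab .
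\]
So AB$|$XY is preferred in the limit exactly when $ab>4t^2$. For $a=b=4t$ its limiting probability is $16/21\approx0.76$; their simulation with 5000 sites per locus gave $0.81$.

\subsection{3. Linked models with a fully sampled taxon}

Now use the homotachy model. Suppose that every taxon is sampled at some locus and that one taxon $o$ is sampled at all loci. Root each tree at $o$, and let the \emph{depth} $h(v)$ of a vertex be its distance from $o$. Passing from edge lengths to the depths of the vertices other than $o$ is a linear change of coordinates with determinant $\pm1$.

An interior vertex of $S\in\cS$ is \emph{anchored} by locus $j$ if both subtrees below it meet $\cL_j$. These vertices correspond one-to-one to the interior vertices of $T_j$. An interior vertex that no locus anchors is \emph{free}, and $\fr(S)$ is the number of free vertices.

Specifying $\lambda_j$ is equivalent to specifying the depths of the vertices of $T_j$. Hence $F_S$ consists of the depth functions that are nondecreasing away from $o$ and take the prescribed values at all leaves and anchored vertices. For a tree that fits, it follows that
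\begin{equation}\label{free}
d_S\le\fr(S),\text{ with equality if some point of $F_S$ has all edge lengths positive.}
\end{equation}

\begin{theorem}\label{rooted}
In this setting, suppose that the model is correctly specified and that the anchored vertices of $T$ have distinct depths. Then $T$ is dominant and the limiting posterior is not random. For independent exponential edge length priors of rate $\mu$, the limiting probability of a dominant tree $S$ is proportional to
\[
\pi(S)\int_{F_S}\ \prod_{v\text{ free}}e^{\mu h(v)}\,dh(v).
\]
\end{theorem}

\begin{proof}
The loci prescribe $n-2-\fr(T)$ distinct depths for interior vertices, and a tree $S$ that fits has an anchored vertex at each of them. Thus $d_S\le\fr(S)\le\fr(T)=d_T$, and $T$ is dominant.

If $S$ is dominant, equality holds throughout. So $S$ has exactly one anchored vertex at each prescribed depth, and $F_S$ has nonempty interior in the space of free depths. An edge with a free end therefore has nonconstant length on $F_S$. An edge between anchored vertices joins different depths. A pendant edge whose interior end is anchored by $j$ is itself an edge of $T_j$. Hence $Z_S=\emptyset$.

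Let $V_S'$ be the space in which the free depths are zero, and label each anchored vertex by its prescribed depth. In these coordinates $\Theta_S$ is the same linear map on $V'_S$ for every dominant $S$. The inner integral in (\ref{W}) thus depends on neither $S$ nor $y$, and it cancels in Theorem~\ref{main}(a). Finally, the total edge length is the sum of the leaf depths minus the sum of the interior depths. For exponential priors this gives the stated integrand, up to a factor common to all dominant trees.
\end{proof}

\subsection{4. A correctly specified model can be positively misleading}

Theorems~\ref{main}(b) and~\ref{rooted} exclude certain edge lengths. The next result shows that they must, and that the exceptions include trees whose edges all have the same length.

\begin{theorem}\label{wrong}
Let the data be generated and analyzed under the homotachy model, with any substitution model and prior allowed above.
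\begin{itemize}
\item[(a)] There is a six-taxon tree $T$ with positive edge lengths, and a coverage pattern with four loci, for which $\PP(S^*\mid D)\to1$ in probability for a tree $S^*$ that shares no nontrivial split with $T$.
\item[(b)] Let $T$ be any tree with positive edge lengths in which two adjacent interior edges are equally long. Then $\PP(T\mid D)=O_P(k^{-1/2})$ for some two-locus coverage pattern that samples every taxon.
\item[(c)] Let $T$ consist of a leaf $o$ and two sister clades $A$ and $B$ of the same rooted shape, each with $p\ge2$ taxa, and let all edges be equally long. Take $\cL_1=A\cup\{o\}$ and $\cL_2=B\cup\{o\}$. Then the posterior probability of every nontrivial split of $T$ tends to zero, and $k^{(p-1)/2}\PP(T\mid D)$ has a positive finite limit in distribution. If the clades are caterpillars, there are $n-5$ false splits whose posterior probabilities tend to one. For $p\ge3$ the same holds for analysis under the proportional model, with $p-2$ in place of $p-1$.
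\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $T$ have interior edges $23|1456$, $235|146$ and $1235|46$, of lengths $t$, $t$ and $2t$, and pendant edges of length $2t$. The loci are $\{1,2,3\}$, $\{4,5,6\}$, $\{1,4\}$ and $\{2,5\}$, so every tree is in the stand.

In any tree, let $v_1$ and $v_2$ be the median vertices of $\{1,2,3\}$ and $\{4,5,6\}$. The eight coordinates of $\Theta_S$ are the distances $\theta_1,\dots,\theta_6$ from the taxa to their respective medians, and the path lengths $\theta_{14}$ and $\theta_{25}$. In this order, $\lambda=(4,2,2,2,5,2,6,5)t$. Put
\[
\alpha=\theta_1+\theta_4-\theta_{14},\qquad\beta=\theta_2+\theta_5-\theta_{25},
\]
so that $\alpha(\lambda)=0$ and $\beta(\lambda)=2t$.

Let $S^*$ be the tree with cherries $\{2,5\}$, $\{1,6\}$ and $\{3,4\}$. Give length $t$ to the interior edge leading to $\{2,5\}$, and any lengths in $(0,2t)$ to the other two interior edges. Choose the pendant lengths to match the first six coordinates of $\lambda$. They are positive, and the last two coordinates then match as well. Hence $d_{S^*}\ge2$.

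Conversely, suppose that $S$ fits and $d_S\ge2$. The linear map $\Theta_S:\RR^9\to\RR^8$ has rank at most 7, so some nonzero linear form vanishes on its image. The forms that vanish on the images of the six pendant edges are the combinations of $\alpha$ and $\beta$. Since $\lambda$ is in the image, the form is a multiple of $\alpha$.

The paths from 1 to $v_1$, from $v_1$ to $v_2$, from $v_2$ to 4 and from 4 to 1 make a closed walk, which uses each edge an even number of times. Giving length one to an edge between $v_1$ and $v_2$, and zero to all others, would therefore make $\alpha$ odd. So $v_1=v_2$, and each of the three branches at this vertex contains one taxon from each triple. Now $\alpha$ is twice the length shared by the paths from $v_1$ to 1 and 4, so these taxa lie in different branches. Likewise, $\beta(\lambda)>0$ puts 2 and 5 in the same branch. This forces $S=S^*$. Thus $S^*$ is the only dominant tree, and Theorem~\ref{main}(a) applies.

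(b) Let the two edges have length $t$ and meet at $v$. Let $A$ and $B$ be the sets of taxa beyond them, take $\cL_1=\cL\setminus B$ and $\cL_2=\cL\setminus A$, and root at a taxon $o\notin A\cup B$. Then $v$ is the only free vertex of $T$, so $d_T=1$ by (\ref{free}).

Write the subtree at $v$ as $((A_1,A_2),(B_1,B_2))$, and replace it by $((A_1,B_1),(A_2,B_2))$ to obtain a tree $S\in\cS$. Put the top vertex of the new subtree at depth $h(v)+t$, put its two children at any slightly greater depths, and keep all other depths. These points lie in $F_S$, so $d^*\ge d_S\ge2$. Apply Theorem~\ref{main}(a).

(c) Every $S\in\cS$ has $2p-1$ interior vertices, and each locus anchors $p-1$ of them. If $r\le p-1$ vertices are anchored by both loci, then $\fr(S)=r+1$. By (\ref{free}), $d_T=1$, and a tree that fits has $d_S\le p$, with equality only if $r=p-1$.

For an isomorphism $\sigma$ from the rooted subtree on $A$ to that on $B$, form $S_\sigma$ from $T_1$ by replacing each $a\in A$ by the cherry $\{a,\sigma(a)\}$. Since $\sigma$ preserves depths, $S_\sigma$ fits with positive edge lengths. Its free vertices are the parents of the $p$ cherries. Hence $d_{S_\sigma}=p=d^*$.

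Conversely, let $r=p-1$. Then no vertex is anchored by just one locus, so every clade inside $A$ or inside $B$ is a single leaf. At a free vertex one child subtree misses $A$ and the other misses $B$. The $p$ free vertices are thus the parents of cherries $\{a,\sigma(a)\}$, for some bijection $\sigma:A\to B$. Restricting to $\cL_1$ and $\cL_2$ shows that $\sigma$ is an isomorphism and $S=S_\sigma$. So the dominant trees are exactly the $S_\sigma$.

Every clade of $S_\sigma$ with at least two taxa meets both $A$ and $B$, so $S_\sigma$ has no nontrivial split of $T$. For caterpillars there are two isomorphisms. The two resulting trees differ only in two cherries, and share the other $n-5$ of their $n-3$ nontrivial splits. The claims now follow from Theorem~\ref{main}(a).

Under the proportional model, the depths prescribed by locus 2 are multiplied by $s_2$. A point of $F_S$ is determined by $s_2$ and the free depths, and $s_2$ is constant on $F_S$ if $r\ge1$. Thus $d_S\le\max(r+1,2)$. On $T$ both $s_2$ and the free depth can vary, so $d_T=2$. For $p\ge3$ the dominant trees are therefore unchanged.
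\end{proof}

Maximum likelihood is not misled in example (a). The proof shows that $d_T\le1$, and $F_T$ has a positive point, so $\Theta_T(\Omega)$ contains a neighborhood of $\lambda$. By Lemma~\ref{lik}(i) below, $T$ is then a maximum likelihood tree with probability tending to one.

Example (c) also shows that the limit in Theorem~\ref{main}(a) can be random. Use the homotachy model and balanced clades with $p=4$. For dominant $S$, Equation~(\ref{W}) is a constant multiple of $\exp(-\frac12\min_{\theta\in U_S}\|\theta-x\|^2_\Sigma)$, where $U_S$ is the subspace in which the matched interior vertices of $T_1$ and $T_2$ have equal depths. The two ways of matching the cherries of $A$ with those of $B$ give different subspaces. The limiting log ratio of the corresponding posterior probabilities is therefore a constant plus a nonzero quadratic form in $\xi$.

\subsection{5. Heterotachy and inconsistency}

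Theorem~\ref{main}(a) does not require $T$ to fit, so it also covers some misspecified models. Return to the loci $\{\mathrm{X,Y,A}\}$ and $\{\mathrm{X,Y,B}\}$, with arbitrary positive edge lengths at each. Let $x_j$ and $y_j$ be the true lengths of the edges of $T_j$ that lead to X and Y.

\begin{corollary}\label{hetero}
Under the proportional model, the posterior concentrates on $\mathrm{AX|BY}$ if $x_1y_2<x_2y_1$, and on $\mathrm{AY|BX}$ if $x_1y_2>x_2y_1$, whichever tree generated the data. With probability tending to one, that tree is also the unique maximum likelihood tree.
\end{corollary}

\begin{proof}
On AX$|$BY, taxon A leaves the path from X to Y no later than B does. So all induced lengths satisfy $x_1y_2\le x_2y_1$. The reverse inequality holds on AY$|$BX, and equality holds on AB$|$XY.

Suppose that the true lengths have $x_1y_2>x_2y_1$; the other case is symmetric. Put $s_2=(x_1+y_1)/(x_2+y_2)$, so that $s_2x_2<x_1$. On a path of length $x_1+y_1$ from X to Y, attach B and A at distances $s_2x_2$ and $x_1$ from X, with pendant edges that match their loci. This shows that AY$|$BX fits. The images of the other two trees lie in a closed set that misses $\lambda$. The Bayesian claim follows from Theorem~\ref{main}(a). By Lemma~\ref{lik}(i), the likelihood ratio against the true distribution tends to zero uniformly on the other two trees, while it attains the value 1 on AY$|$BX.
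\end{proof}

For example, let $T=\mathrm{AX|BY}$ have all edges of length $u$, except that the pendant edge of X has length $v$ at locus 1. Then $(x_1,y_1,x_2,y_2)=(v,2u,2u,u)$. Both methods converge to the true tree if $v<4u$ and to AY$|$BX if $v>4u$. \citet{san15} observed a switch at roughly this value in simulations with one outlying pendant edge, and left a proof of inconsistency open.

\section{Discussion}

The attraction of a missing taxon to long edges is one case of a general rule. Bayesian inference first ranks trees by the dimension of the set of parameters that reproduce the distribution of the data. It then divides its support among the leaders according to a weighted volume of that set. In unlinked models all trees on the terrace have the same dimension, so only volume matters. In linked models the dimensions can differ, and no fixed prior in our class can offset such a difference.

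Linking edge lengths is thus an imperfect remedy for terraces. It can exclude wrong trees, and for almost all edge lengths a correct model retains the true one. However, when two nodes seen at different loci lie at the same depth, the posterior favors trees in which they are one node, if such trees fit. Exact ties form a null set, but they are common in simulation designs, and they arise under a molecular clock when lineages split simultaneously \citep{oak22}. Near ties have the same effect. By Lemma~\ref{lik}(ii) and Le Cam's first lemma, perturbing the true lengths by $O(k^{-1/2})$ gives contiguous distributions, so the limits of zero and one in Theorem~\ref{wrong} persist.

Three cases remain outside our results. We have kept the number of taxa fixed. We have not treated rate variation among the sites of a locus, which would need an analogue of Lemma~\ref{sep}. Finally, we have assumed that some tree fits, which excludes the analysis of our last example under the homotachy model when $v\ne u$.

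\newpage
\section{Appendix: Proofs of Theorems~\ref{main} and~\ref{unlinked}}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $k$ or on the variables of integration.

\subsection{Bounds on the likelihood}

Write $\eta=(\theta,\phi)$ and $\eta_0=(\lambda,\phi_0)$. Take any trees on $\cL_1,\dots,\cL_m$, nonnegative edge lengths $\theta$ on them, and $\phi\in\Phi$. Let $p_j$ be the resulting distribution of site patterns at locus $j$, and let $p_j^0$ be the true one, which is strictly positive. Put $\Delta=\min(1,|\eta-\eta_0|)$ if the trees are $T_1,\dots,T_m$, and $\Delta=1$ otherwise.

\begin{lemma}\label{sep}
For all such choices, $\sum_j\|p_j-p_j^0\|_1\ge c\Delta$. Consequently $I$ is positive definite.
\end{lemma}

\begin{proof}
Let $\epsilon$ denote the sum. Since $\Delta\le1$, it suffices to treat $\epsilon$ below a fixed threshold.

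The joint distribution of the states at two leaves of locus $j$, at distance $t$, is the matrix $P=\operatorname{diag}(\nu)e^{tQ}$. Here $Q=Q_j(\phi)$ and $\nu$ is its stationary distribution. The row sums of $P$ give $\nu$. By reversibility $Q$ has real eigenvalues, so $tQ$ is the principal logarithm of $\operatorname{diag}(\nu)^{-1}P$. The normalization gives $t=-\sum_a\nu_a(tQ)_{aa}$, and division by $t$ gives $Q$. These formulas are smooth in $P$ near its true value, where $t>0$.

For small $\epsilon$, therefore, all leaf-to-leaf distances within loci and all rate matrices are within $C\epsilon$ of their true values. The embedding assumption gives $|\phi-\phi_0|\le C\epsilon$. For each quartet $ab|cd$ of $T_j$, the pairing $ab,cd$ has strictly the smallest sum of true distances among the three pairings. This remains so for small $\epsilon$, so the tree on $\cL_j$ has the same quartets as $T_j$ and equals it. The edge lengths of $T_j$ are linear functions of its leaf-to-leaf distances, so $|\theta-\lambda|\le C\epsilon$. This proves the inequality.

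It follows that the derivative of $\eta\mapsto(p_1,\dots,p_m)$ at $\eta_0$ is injective, which makes $I$ positive definite.
\end{proof}

Let $\hat p_j$ be the observed pattern frequencies and put $z_k=(\sqrt{k_j}(\hat p_j-p_j^0))_j$. By the central limit theorem, $z_k$ converges in distribution to a normal vector $z$. The likelihood and the posterior depend on $D$ only through $z_k$, and our claims concern only their distributions. By Skorokhod's representation theorem we may therefore assume that $z_k\to z$ almost surely. We fix a realization on which this holds, and allow constants to depend on it.

Let $\Lambda_k$ be the likelihood divided by its value at the true distribution. When the trees are $T_1,\dots,T_m$ we write it as $\Lambda_k(\eta)$.

\begin{lemma}\label{lik}
(i) For all trees and parameters, $\Lambda_k\le C\exp(-ck\Delta^2)$.

(ii) There is a linear function $\zeta$ of $z$, normal with mean zero and covariance $I^{-1}$, such that $\Lambda_k(\eta_0+g_k/\sqrt k)\to\exp(g^\top I\zeta-\frac12g^\top Ig)$ whenever $g_k\to g$.
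\end{lemma}

\begin{proof}
In terms of Kullback--Leibler divergence,
\[
\log\Lambda_k=\sum_jk_j\big[d_{KL}(\hat p_j\|p^0_j)-d_{KL}(\hat p_j\|p_j)\big].
\]
The quantity $k_jd_{KL}(\hat p_j\|p_j^0)$ is at most Pearson's $\chi^2$ statistic, which is bounded because $z_k$ converges. Pinsker's inequality gives
\[
d_{KL}(\hat p_j\|p_j)\ge\tfrac12\|\hat p_j-p_j\|_1^2\ge\tfrac14\|p_j-p_j^0\|_1^2-\tfrac12\|\hat p_j-p^0_j\|_1^2 .
\]
Since $k_j\|\hat p_j-p_j^0\|_1^2$ is bounded, (i) follows from Lemma~\ref{sep}.

For (ii), expand $\log\Lambda_k$ to second order at $\eta_0$. Its gradient divided by $\sqrt k$ converges to $\sum_j\sqrt{\gamma_j}\sum_\chi z_j(\chi)\nabla\log p_j(\chi)$, where $\chi$ runs over site patterns and $z_j$ here denotes the block of $z$ for locus $j$. This vector is normal with covariance $I$, and we call it $I\zeta$. The Hessian divided by $k$ converges to $-I$. Third derivatives are $O(k)$ near $\eta_0$, so the remainder is $O(k^{-1/2})$.
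\end{proof}

\subsection{Proof of Theorem~\ref{main}(a)}

We have $\PP(S\mid D)=m_k(S)/\sum_{S'}m_k(S')$, where
\[
m_k(S)=\pi(S)\int_\Omega\int_\Phi\Lambda_k\,f_S(w)\rho(\phi)\,d\phi\,dw .
\]
We shall find $\kappa>0$, depending on $z$ but not on $S$, and a linear function $\xi$ of $z$ with the stated distribution, such that
\begin{align}
k^{(N+q-d_S)/2}\,m_k(S)&\to\kappa W_S(\xi)&&\text{if $S$ fits,}\label{fit}\\
m_k(S)&=O(k^{-M})\text{ for every }M&&\text{otherwise.}\label{nofit}
\end{align}
Together with $0<W_S<\infty$, these statements give (a) on taking ratios. For $S\notin\cS$, (\ref{nofit}) is immediate from Lemma~\ref{lik}(i). Fix $S\in\cS$ and drop the subscript $S$.

\subsubsection{Localization}Choose $\delta\in(0,1)$ less than half the smallest entry of $\lambda$, and so small that the closed ball $\cN$ of radius $\delta$ about $\eta_0$ lies in $\RR^E\times\Phi$. By Lemma~\ref{lik}(i), the parameters with $(\Theta(w),\phi)\notin\cN$ contribute at most $Ce^{-ck}$ to $m_k(S)$, and we discard them. On what remains, $\rho$ is bounded and $w$ lies in
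\[
R=\{w\in\Omega:|\Theta(w)-\lambda|\le\delta\}.
\]

On $R$, every entry of $\Theta(w)$ exceeds $\delta$. Each class contains a locus with $s_j=1$, so each class has total length at least $\delta$, and (P) applies. Also $\delta s_j\le|A_{S,j}l|\le C|l|$ for every $j$. Hence, for every $M$,
\begin{equation}\label{tail}
1+|w|\le CH(w)\quad\text{and}\quad f(w)\le C_MH(w)^{-M}\qquad(w\in R).
\end{equation}

Define a matrix $B$ and a vector $b$ by $Bw-b=(A_{S,j}l-s_j\lambda_j)_j$. Let $\Gamma_w$ be the diagonal matrix that divides the $j$th block of $\RR^E$ by $s_j$. Then
\begin{equation}\label{linear}
\Theta(w)-\lambda=\Gamma_w(Bw-b),\qquad|\Theta(w)-\lambda|\ge\frac{|Bw-b|}{1+|w|},
\end{equation}
and $G(y)=\Gamma_yB$ for $y\in F$. The fiber $F$ is the part of the polyhedron $P=\{w\ge0:Bw=b\}$ on which all $s_j$ are positive, since the length vector of each class is automatically nonzero on $P$.

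\subsubsection{Trees that do not fit}Suppose that $F=\emptyset$. If $P$ is empty, then $b$ lies outside the closed cone $\{Bw:w\ge0\}$, so $|Bw-b|\ge c$ on $\Omega$.

If $P$ is not empty, some $s_j$ vanishes on all of $P$, since otherwise an average of points of $P$ would lie in $F$. The bound of \citet{hof52} states that $\operatorname{dist}(w,P)\le C|Bw-b|$ for all $w\ge0$. Thus $|Bw-b|\ge cs_j$ on $\Omega$.

In both cases $|Bw-b|\ge c/H(w)$. By (\ref{tail}) and (\ref{linear}), $|\Theta(w)-\lambda|\ge c/H(w)^2$ on $R$. Lemma~\ref{lik}(i) now gives, on the region we have retained,
\[
\Lambda_k\le C\exp(-ck/H(w)^4)\le C_Mk^{-M}H(w)^{4M}.
\]
By (\ref{tail}), $H^{4M}f$ is at most a constant times $(1+|w|)^{-N-1}$ on $R$, so it is integrable there. This proves (\ref{nofit}).

\subsubsection{Trees that fit}Suppose that $F\ne\emptyset$. By averaging, there is a point $y_0\in F$ whose coordinates outside $Z$ are all positive. Perturbing $y_0$ shows that
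\begin{equation}\label{V}
V=\{v\in\RR^N:Bv=0\text{ and }v_i=0\text{ for all }i\in Z\}.
\end{equation}

Although $B$ need not be injective on $V'$, we claim that
\begin{equation}\label{cone}
|Bu|\ge c|u|\qquad(u\in K).
\end{equation}
Indeed, if $u\in K$ and $Bu=0$, then $y_0+\epsilon u\in F$ for small $\epsilon>0$. By the definition of $Z$, this forces $u_i=0$ for all $i\in Z$. So $u\in V\cap V'=\{0\}$, and (\ref{cone}) follows from compactness of the set of unit vectors in $K$.

Substitute
\[
w=y+u/\sqrt k,\qquad\phi=\phi_0+\psi/\sqrt k,
\]
where $y\in y_0+V$, $u\in V'$ and $\psi\in\RR^q$. The Jacobian is $k^{-(N+q-d_S)/2}$. We set the integrand $\Lambda_kf\rho$ equal to zero unless $w\in\Omega$ and $(\Theta(w),\phi)\in\cN$. Since $y_i=0$ for $i\in Z$, the integrand vanishes unless $u\in K$. Since $By=b$, Equation~(\ref{linear}) gives
\begin{equation}\label{local}
\sqrt k\,(\Theta(w)-\lambda)=\Gamma_wBu .
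\end{equation}

We first find the pointwise limit. For $i\notin Z$, the coordinate $y_i$ is an affine function on $y_0+V$ that is not identically zero. So for almost every $y$ none of these coordinates vanishes. If one of them is negative, then $y\notin F$ and the integrand is eventually zero. If all are positive and $u\in K$, then $y\in F$, and $w\in\Omega$ for large $k$. In that case Lemma~\ref{lik}(ii) and (\ref{local}) show that the integrand converges to
\begin{equation}\label{point}
f(y)\rho(\phi_0)\exp\big(g^\top I\zeta-\tfrac12g^\top Ig\big),\qquad g=(G(y)u,\psi).
\end{equation}

Next we find an integrable bound. Where the integrand is nonzero, Lemma~\ref{lik}(i), (\ref{linear}) and (\ref{cone}) give
\[
\Lambda_k\le C\exp\Big(-c|\psi|^2-\frac{c|u|^2}{(1+|w|)^2}\Big)\le Ce^{-c|\psi|^2}\Big(\frac{1+|w|}{1+|u|}\Big)^{N+1}.
\]
By (\ref{tail}), $f(w)\le C(1+|w|)^{-2N-2}$. Moreover, $y$ is the projection of $w$ onto $y_0+V$ along $V'$. This is an affine map that does not depend on $k$, so $1+|y|\le C(1+|w|)$. The integrand is therefore at most
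\[
Ce^{-c|\psi|^2}(1+|u|)^{-N-1}(1+|y|)^{-N-1},
\]
which is integrable and independent of $k$. By dominated convergence, the left side of (\ref{fit}) converges to $\pi(S)$ times the integral of (\ref{point}) over $F\times K\times\RR^q$.

The exponent in (\ref{point}) equals $\frac12\zeta^\top I\zeta-\frac12(g-\zeta)^\top I(g-\zeta)$. Let $\xi$ be the $\theta$-block of $\zeta$, which is normal with mean zero and covariance $\Sigma$. Integrating over $\psi$ takes a marginal of a normal density with covariance $I^{-1}$, and leaves
\[
\kappa f(y)\exp\big(-\tfrac12\|G(y)u-\xi\|_\Sigma^2\big),
\]
where $\kappa>0$ depends only on $\rho(\phi_0)$, $I$ and $\zeta$. This proves (\ref{fit}).

Finally, $|G(y)u|\ge c|u|/(1+|y|)$ on $F\times K$, so the estimates just used show that $W(x)$ is finite for every $x$. The component in $V'$ of the vector $(1,\dots,1)$ has all its $Z$-coordinates equal to 1. Hence $K$ has nonempty interior in $V'$, and $W(x)>0$. \hfill$\Box$

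\subsection{Proof of Theorem~\ref{main}(b)}

For $S\in\cS$ and a set $Z$ of coordinates, consider
\[
Y_{S,Z}=\{(w,y)\in(0,\infty)^N\times\Omega:\ \Theta_T(w)=\Theta_S(y),\ y_i=0\text{ for }i\in Z\}.
\]
This set is semialgebraic, and every semialgebraic set is a finite disjoint union of smooth manifolds \citep[Section 2.9]{boc98}. There are finitely many pairs $(S,Z)$. By Sard's theorem, almost every $w_0$ is a regular value of the projection $(w,y)\mapsto w$ on each of the resulting manifolds.

Fix such a $w_0$, and let $U$ be the image of $G_T(w_0)$. Since $w_0$ is positive, $Z_T=\emptyset$, and (\ref{V}) gives $\dim U=N-d_T$.

Let $S$ fit and let $y\in F_S$, so that $(w_0,y)\in Y_{S,Z_S}$. By regularity, each $v\in\RR^N$ lifts to a vector $(v,v')$ tangent at $(w_0,y)$ to the manifold containing that point. Differentiating the equations that define $Y_{S,Z_S}$ gives $G_T(w_0)v=G_S(y)v'$, with $v'_i=0$ for $i\in Z_S$. Thus
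\[
U\subseteq\{G_S(y)v':v'_i=0\text{ for }i\in Z_S\}.
\]
By (\ref{V}), the space on the right has dimension $N-|Z_S|-d_S$. Hence $d_S\le d_T-|Z_S|$, and $T$ is dominant.

If $S$ is dominant too, then $Z_S=\emptyset$ and $G_S(y)$ has image exactly $U$ for every $y\in F_S$. Take $V'_S=V_S^\perp$ with Euclidean measures. Then $G_S(y)$ maps $K_S=V_S^\perp$ bijectively onto $U$, with Jacobian $J_S(y)$. So
\[
W_S(x)=\pi(S)\int_{F_S}\frac{f_S(y)}{J_S(y)}\,dy\ \cdot\int_U\exp\big(-\tfrac12\|\theta-x\|^2_\Sigma\big)\,d\theta .
\]
The last factor is the same for all dominant trees and cancels in part (a). The limit of the posterior is therefore constant, and convergence holds in probability. \hfill$\Box$

\subsection{Proof of Theorem~\ref{unlinked}}

For fixed $j$, the paths of $S\in\cS$ that correspond to the edges of $T_j$ are edge-disjoint, and different loci have independent edge lengths. Under the prior, the entries of $\Theta_S(w)$ are therefore independent gamma variables, with joint density
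\[
g_S(\theta)=\prod_{j,e}\mu e^{-\mu\theta_j(e)}\frac{(\mu\theta_j(e))^{c_{j,e}(S)}}{c_{j,e}(S)!}.
\]
By Lemma~\ref{lik}(i),
\[
m_k(S)=\pi(S)\int_{\cN}\Lambda_k(\eta)g_S(\theta)\rho(\phi)\,d\eta+O(e^{-ck}),
\]
while $m_k(S)=O(e^{-ck})$ for trees outside $\cS$.

Put $\tau_k=\int_{\cN}\Lambda_k(\eta)\rho(\phi)\,d\eta$. Lemma~\ref{lik}(ii) and Fatou's lemma give $\tau_k\ge ck^{-(E+q)/2}$ for large $k$. On $\cN$ we have $|g_S(\theta)-g_S(\lambda)|\le C|\eta-\eta_0|$, and Lemma~\ref{lik}(i) gives
\[
\int_{\cN}\Lambda_k(\eta)\,|\eta-\eta_0|\,d\eta\le Ck^{-(E+q+1)/2}.
\]
Hence $m_k(S)/\tau_k=\pi(S)g_S(\lambda)+O(k^{-1/2})$ for $S\in\cS$. The product $\pi(S)g_S(\lambda)$ equals $\omega(S)$ times a positive factor that does not depend on $S$. Normalizing gives the stated formula with error $O(k^{-1/2})$ on almost every realization in the Skorokhod representation, and hence with error $O_P(k^{-1/2})$. \hfill$\Box$

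\end{document}
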